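# The optimal deterministic complexity of variational inequalities with Lipschitz relaxed monotone multivalued operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Linesearch-free methods for multivalued variational inequalities access the operator by projecting onto its values. We determine how fast any deterministic method of this kind can be in an infinite-dimensional Hilbert space. The operator has closed convex values, is $L$-Lipschitz in the Hausdorff distance, and is relaxed monotone. It is defined near the feasible set and evaluated on that set, which is itself accessed through projections.

On sets of diameter at most $D$, the optimal worst-case gap after $n$ operator calls has order $LD^2/\sqrt n$, whereas $LD^2/n$ is attainable for single-valued operators. For unconstrained strongly relaxed monotone problems with condition number $\kappa>1$ and possibly unbounded values, the optimal number of calls for reducing the residual by a factor $\varepsilon$ lies between $(\kappa^2-1)\log(1/\varepsilon)$ and $\lceil2\kappa^2\log(1/\varepsilon)\rceil$. Thus inertial and extragradient steps cannot restore the single-valued rates in this model. For bounded feasible sets and bounded values, we also give a strongly convergent algorithm that needs no constants or linesearch and attains the optimal rate in $n$ up to a logarithm.

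**Keywords** Multivalued variational inequality · Relaxed monotone operator · Oracle complexity · Strong convergence

**Mathematics Subject Classification (2020)** 47H04 · 47J20 · 47J25 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A$ be a multivalued operator with nonempty closed convex values. We study the multivalued variational inequality problem (shortly, MVIP): find $x^*\in C$ and $u^*\in A(x^*)$ such that

$$\langle u^*,z-x^*\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$

For single-valued monotone $L$-Lipschitz operators, the cost of solving (1.1) is well understood. On a set of diameter $D$, the extragradient method [2] has an ergodic rate $O(LD^2/n)$ [3]. Anchored methods give this rate for the gap function associated with (1.1) itself [4–6]. Under $\mu$-strong monotonicity, with $\kappa=L/\mu$, the residual can be reduced by a factor $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ evaluations [7]. The plain projection method has $\kappa^2$ in place of the leading factor $\kappa$.

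Anh, Thang and Thach [8] obtained linesearch-free methods for multivalued operators that are Lipschitz in the Hausdorff distance. Wang, Lei, Long and Jiang [1] added inertia, adaptive step sizes and an upper-level problem. The step that handles multivaluedness in [1] is

$$v_n=P_{A(y_n)}(u_n),\tag{1.2}$$

a nearest-point selection in the spirit of Nadler [9]. It allows the single-valued Lipschitz estimates to be reused.

Under the hypotheses of [1], however, the operator is barely multivalued. Pseudomonotonicity and Lipschitz continuity on $H$ force every value $A(x)$ into a single ray (see [10] and Remark 2.1). The reason is that the monotonicity condition is imposed on all pairs of values. The collapse disappears if each $u\in A(x)$ is only required to have some monotone partner in $A(y)$. This is relaxed monotonicity, known up to sign as the relaxed one-sided Lipschitz condition [11]. Beyn and Rieger [12] solved inclusions with such operators by nearest-point iterations, under conditions that require $\kappa\le2$. Rieger and Weth [13] studied these inclusions in Hilbert spaces.

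This raises the question behind (1.2): *when the operator is truly multivalued, does projecting onto its values make the problem as easy as a single-valued one?* We show that it does not, and we determine the loss.

| Problem | Single-valued, attainable | Multivalued, optimal |
|---|---|---|
| Gap after $n$ calls, $\operatorname{diam}C\le D$ | $O(LD^2/n)$ | $\Theta(LD^2/\sqrt n)$ |
| Calls to reduce the residual by $\varepsilon\le\frac12$, with $C=H$, $\kappa\ge2$ | $O(\kappa\log(\kappa/\varepsilon))$ | $\Theta(\kappa^2\log(1/\varepsilon))$ |

The lower bounds are the main contribution, and we know of no earlier separation of this kind. They hold in infinite dimension for all deterministic methods, even though the oracle returns the exact projection of any vector onto the whole set $A(x)$. In the first row, $C$ is accessed through projections, and $A$ is defined near $C$ and evaluated on $C$. In the second row, unbounded values are allowed.

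Section 2 fixes the definitions and the oracle model. Section 3 analyzes two algorithms and states the matching lower bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Preliminaries

We write $P_Q$ for the projection onto a closed convex set $Q$, $N_C$ for the normal cone of $C$, $\rho$ for the Hausdorff distance, and $t^+=\max\{t,0\}$.

**Definition 2.1** Let $U\subset H$ be convex and let $A:U\to2^H$ have nonempty closed convex values. The operator $A$ is called

(i) *$L$-Lipschitz* if $\rho(A(x),A(y))\le L\|x-y\|$ for all $x,y\in U$;

(ii) *$\mu$-relaxed monotone*, where $\mu\ge0$, if for all $x,y\in U$ and $u\in A(x)$ there is $v\in A(y)$ with
$$\langle v-u,y-x\rangle\ge\mu\|y-x\|^2.$$

We say *relaxed monotone* when $\mu=0$ and *strongly relaxed monotone* when $\mu>0$.

**Remark 2.1** For single-valued maps these are the usual notions. They also hold for the pointwise convex hull of finitely many monotone $L$-Lipschitz maps, which covers Example 4.4 of [1].

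In contrast, let $A$ be Lipschitz on $H$ and pseudomonotone in the sense of [1]. Suppose that $u,u'\in A(x)$ and $\langle u,d\rangle>0>\langle u',d\rangle$ for some $d$. Pseudomonotonicity gives $\langle v,d\rangle\ge0$ for all $v\in A(x+td)$ and $t>0$. This contradicts $\operatorname{dist}(u',A(x+td))\to0$ as $t\downarrow0$. Hence $A(x)$ lies in a ray.

For $x\in C$ we measure accuracy by

$$\operatorname{Gap}(x)=\inf_{u\in A(x)}\sup_{z\in C}\langle u,x-z\rangle,\qquad \operatorname{Res}(x)=\operatorname{dist}\big(0,A(x)+N_C(x)\big).$$

Put $\sigma(x,p)=\sup_{u\in A(x)}\langle u,p\rangle$. If $a\notin A(y)$ and $p$ is the unit vector in the direction of $a-P_{A(y)}(a)$, then $\sigma(y,p)$ is finite and

$$\operatorname{dist}(a,A(y))=\langle a,p\rangle-\sigma(y,p).\tag{2.1}$$

**Definition 2.2** An *$n$-call method* is a deterministic procedure whose number of steps is bounded in advance, by an arbitrarily large number. It knows $H$, the constants of the problem class, and that $0\in C$. Each step is one of the following:

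- a *projection*: submit $x\in H$ and receive $P_C(x)$;
- an *operator call*: submit $x,a\in H$ and receive $P_{A(P_C(x))}(a)$.

At most $n$ steps are operator calls. Finally the method names a vector $\hat x$, and its output is $P_C(\hat x)$. All choices may be arbitrary functions of the earlier answers.

**Lemma 2.1** [14, 15] *There are an absolute constant $K\ge1$ and a $K$-Lipschitz map from the closed unit ball of $\ell^2$ onto the unit sphere that fixes every point of the sphere.*

The next lemma is the resisting-oracle argument of Nemirovsky and Yudin [16].

**Lemma 2.2** *Let $H_2\subset H$ be an infinite-dimensional closed subspace and let $N=n+1$. Suppose that a problem $(C,A)$ is assigned to each orthonormal system $e_1,\dots,e_N$ in $H_2$. Assume that for every $j\le N$ and all $x,a\perp e_j,\dots,e_N$:*

*(i) $P_C(x)$ is determined by $x,e_1,\dots,e_{j-1}$;*

*(ii) $P_{A(P_C(x))}(a)$ is determined by $x,a,e_1,\dots,e_j$.*

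*Then for every $n$-call method there is a system for which $\hat x\perp e_N$.*

*Proof* We may assume that exactly $n$ operator calls are made. Suppose that $j-1$ of them have been answered and that $e_1,\dots,e_{j-1}$ are fixed. Answer projections by the rule in (i). When the $j$th operator call arrives, choose a unit vector $e_j\in H_2$ orthogonal to $e_1,\dots,e_{j-1}$ and to the finitely many vectors submitted so far. Answer the call by the rule in (ii). At the end choose $e_N$ in the same way, orthogonal also to $\hat x$.

Every submitted vector is orthogonal to all $e_i$ chosen after its submission. So all answers are correct for the final system. □

## 3 Main results

**Assumption 3.1** *The operator $A$ is defined on an open convex set $U\supset C$ and has nonempty closed convex values. It is $L$-Lipschitz and $\mu$-relaxed monotone on $U$, where $0\le\mu<L$.*

**Algorithm 3.1** *Choose $x_0\in C$ and positive numbers $\lambda_n$. Put $u_0=P_{A(x_0)}(0)$, $\theta_0=0$, and $b_0^j=x_0$ for $j\ge1$.*

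**Step 1.** Set $\theta_{n+1}=\theta_n+\lambda_n$ and $c_n=x_0+\sum_{j\ge1}2^{-j-2}(x_0-b_n^j)$.

**Step 2.** Compute
$$y_n=P_C(c_n-\theta_{n+1}u_n),\qquad x_{n+1}=x_n+\frac{\lambda_n}{\theta_{n+1}}(y_n-x_n).$$

**Step 3.** Compute
$$u_{n+1}=P_{A(x_{n+1})}\Big(u_n+\frac{\theta_n}{2\theta_{n+1}^2}(y_n-x_n)\Big).$$

**Step 4.** Let $J_n=\{j\ge1:\ 2^j\le n+2,\ \|y_n-b_n^j\|>1/j\}$. Set $b_{n+1}^j=y_n$ for $j\in J_n$, and $b_{n+1}^j=b_n^j$ otherwise. Increase $n$ by one and go to Step 1.

**Algorithm 3.2** *For $\mu>0$, choose $x_0\in C$, put $\lambda=\mu/L^2$ and $u_0=P_{A(x_0)}(0)$, and iterate*

$$x_{n+1}=P_C(x_n-\lambda u_n),\qquad u_{n+1}=P_{A(x_{n+1})}\Big(u_n+\frac{x_{n+1}-x_n}{\lambda}\Big).$$

**Remark 3.1**

- Both algorithms compute $x_n$ with $n$ operator calls and one projection onto $C$ per iteration. They modify (1.2) by shifting $u_n$ in the direction of motion.
- The averaging in Step 2 resembles that of [17]. The potential used below is a constrained form of the potentials for anchored methods in [4, 5].
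- Step 4 stores $O(\log n)$ vectors and serves only to obtain strong convergence. It adapts the quadratic perturbations of Borwein and Preiss [18]. Moving anchors of another kind appear in [19].
- For $C=H=\mathbb R^d$, Algorithm 3.2 is a least-norm iteration of the type studied in [12]. The contraction factor in Theorem 3.2 appears there for small condition numbers.

The two conditions in Definition 2.1 may be satisfied by different elements of $A(y)$. The first lemma combines them into one estimate.

**Lemma 3.1** *Under Assumption 3.1, for all $x,y\in U$, $u\in A(x)$ and $a\ge0$,*

$$\operatorname{dist}\big(u+a(y-x),A(y)\big)\le\sqrt{a^2-2a\mu+L^2}\;\|y-x\|.$$

*Proof* Put $h=y-x$ and let $\Delta$ be the left side. We may assume that $h\neq0$ and $\Delta>0$. By (2.1) there is a unit vector $p$ such that $g=\sigma(\cdot,p)$ is finite at $y$ and
$$\Delta\le a\langle h,p\rangle+g(x)-g(y).$$
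The function $g$ is then finite and $L$-Lipschitz on $U$. Relaxed monotonicity gives $g(z+tp)\ge g(z)+\mu t$ whenever $t\ge0$ and $z,z+tp\in U$.

Fix $t\ge0$. For large $m$ we have $z+tp/m\in U$ for every $z\in[x,y]$. At the points $z=x+ih/m$, $0\le i<m$, it follows that
$$g(z+h/m)\ge g(z)+\frac{\mu t-L\|h-tp\|}{m}.$$
Summing over $i$ gives

$$\Delta\le a\langle h,p\rangle-\mu t+L\|h-tp\|,\quad\forall t\ge0.\tag{3.1}$$

Write $\langle h,p\rangle=\|h\|\cos\alpha$ and $\mu=L\cos\beta$, with $\alpha\in[0,\pi]$ and $\beta\in(0,\pi/2]$.

*Case 1.* If $\alpha+\beta\le\pi$, take $t=\|h\|\sin(\alpha+\beta)/\sin\beta$. Then $\|h-tp\|=\|h\|\sin\alpha/\sin\beta$, and (3.1) becomes
$$\Delta/\|h\|\le(a-\mu)\cos\alpha+L\sin\beta\sin\alpha\le\sqrt{(a-\mu)^2+L^2-\mu^2}.$$

*Case 2.* If $\alpha+\beta>\pi$, then $\cos\alpha<-\cos\beta$. Taking $t=0$ gives
$$\Delta/\|h\|\le L-a\cos\beta\le\sqrt{L^2-2a\mu+a^2}.\qquad\square$$

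For Algorithm 3.1, define

$$f_n(z)=\frac58\|z-x_0\|^2-\frac12\sum_{j\ge1}2^{-j-2}\|z-b_n^j\|^2,$$

$$\Phi_n=\min_{z\in C}\{f_n(z)+\theta_n\langle u_n,z-x_n\rangle\},\qquad G_n=\frac14\sum_{j\in J_n}2^{-j-2}\|y_n-b_n^j\|^2.$$

**Lemma 3.2** *Under Assumption 3.1,*
$$\Phi_{n+1}\ge\Phi_n+G_n-L^2\lambda_n^2\|y_n-x_n\|^2.$$

*Proof* Since $\sum_j2^{-j-2}=1/4$, the function $f_n$ differs from $\frac12\|\cdot-c_n\|^2$ by a constant. Hence $y_n$ minimizes $f_n+\theta_{n+1}\langle u_n,\cdot\rangle$ on $C$, and for $z\in C$,

$$f_n(z)+\theta_{n+1}\langle u_n,z-y_n\rangle\ge f_n(y_n)+\tfrac12\|z-y_n\|^2.\tag{3.2}$$

By Step 4 and Young's inequality,

$$f_{n+1}(z)-f_n(z)=\sum_{j\in J_n}2^{-j-2}\Big(\tfrac12\|y_n-b_n^j\|^2+\langle z-y_n,y_n-b_n^j\rangle\Big)\ge G_n-\tfrac14\|z-y_n\|^2.\tag{3.3}$$

With $r_n=u_{n+1}-u_n$, we also have

$$\theta_{n+1}\langle r_n,z-y_n\rangle\ge-\theta_{n+1}^2\|r_n\|^2-\tfrac14\|z-y_n\|^2.\tag{3.4}$$

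Add (3.2)–(3.4), use $\theta_{n+1}(y_n-x_{n+1})=\theta_n(y_n-x_n)$, and minimize over $z$. This gives

$$\begin{aligned}\Phi_{n+1}&\ge f_n(y_n)+\theta_n\langle u_{n+1},y_n-x_n\rangle+G_n-\theta_{n+1}^2\|r_n\|^2\\&\ge\Phi_n+G_n-\theta_{n+1}^2\big(\|r_n\|^2-2a\langle r_n,h\rangle\big),\end{aligned}$$

where $h=x_{n+1}-x_n$ and $a=\theta_n/(2\lambda_n\theta_{n+1})$.

Step 3 says that $u_{n+1}=P_{A(x_{n+1})}(u_n+ah)$. Lemma 3.1 with $\mu=0$ therefore gives $\|r_n-ah\|^2\le(a^2+L^2)\|h\|^2$. So the last bracket is at most $L^2\|h\|^2$. Since $\theta_{n+1}h=\lambda_n(y_n-x_n)$, the claim follows. □

**Theorem 3.1** *Let Assumption 3.1 hold and let $\operatorname{diam}C\le D<\infty$. Algorithm 3.1 has the following properties.*

*(i) For every $n\ge1$,*
$$\operatorname{Gap}(x_n)\le\sup_{z\in C}\langle u_n,x_n-z\rangle\le D^2\,\frac{1+L^2\sum_{k<n}\lambda_k^2}{\sum_{k<n}\lambda_k}.$$
*In particular, if $\lambda_k=1/(L\sqrt n)$ for $k<n$, then $\operatorname{Gap}(x_n)\le2LD^2/\sqrt n$.*

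*(ii) If the values of $A$ are bounded, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, then $\{x_n\}$ converges strongly to a solution of (1.1).*

*Proof* (i) We have $\Phi_0=0$, and $f_n\le D^2$ on $C$. For $z\in C$, Lemma 3.2 gives

$$\sum_{k<n}G_k-L^2D^2\sum_{k<n}\lambda_k^2\le\Phi_n\le D^2+\theta_n\langle u_n,z-x_n\rangle.\tag{3.5}$$

Since $G_k\ge0$, this proves (i).

(ii) Taking $z=x_n$ in (3.5) shows that $\sum G_k<\infty$. If $j\in J_k$, then $G_k\ge2^{-j-4}j^{-2}$. So each $j$ belongs to only finitely many sets $J_k$. For all large $k$, the vector $b_k^j$ is therefore constant and $\|y_k-b_k^j\|\le1/j$.

As $j$ is arbitrary, $\{y_k\}$ is a Cauchy sequence. Let $x^*\in C$ be its limit. Since $x_n=\theta_n^{-1}\sum_{k<n}\lambda_ky_k$ and $\theta_n\to\infty$, we also have $x_n\to x^*$.

The set $A(x^*)$ is weakly compact, and $\operatorname{dist}(u_n,A(x^*))\le L\|x_n-x^*\|\to0$. Hence a subsequence of $\{u_n\}$ converges weakly to some $u^*\in A(x^*)$. Passing to the limit in (i) gives (1.1). □

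The choice $\lambda_k=1/(\sqrt{k+2}\,\log(k+2))$ uses no problem constants. It satisfies the step size conditions in (ii) and gives $\operatorname{Gap}(x_n)=O(\log n/\sqrt n)$.

**Theorem 3.2** *Let Assumption 3.1 hold with $\mu>0$, and put $\kappa=L/\mu$. The sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to a solution of (1.1), and*

$$\operatorname{Res}(x_n)\le\Big(\frac{\kappa^2-1}{\kappa^2}\Big)^{n/2}\operatorname{dist}(0,A(x_0)),\quad\forall n\ge1.$$

*Proof* Put $z_n=x_n-\lambda u_n$ and $\tau=\sqrt{1-\kappa^{-2}}$. Lemma 3.1 with $a=1/\lambda$ gives
$$\|x_{n+2}-x_{n+1}\|\le\|z_{n+1}-z_n\|\le\tau\|x_{n+1}-x_n\|.$$
Since $\|x_1-x_0\|\le\lambda\|u_0\|$, we get $\|z_n-z_{n-1}\|\le\tau^n\lambda\|u_0\|$. Moreover, $z_{n-1}-x_n\in N_C(x_n)$, so $(z_{n-1}-z_n)/\lambda\in u_n+N_C(x_n)$. This proves the estimate.

The sequences $\{x_n\}$ and $\{z_n\}$ are Cauchy, and hence so is $\{u_n\}$. The limits satisfy $u^*\in A(x^*)$ and $x^*=P_C(x^*-\lambda u^*)$, which is (1.1). □

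The main theorems say that neither rate can be accelerated. They are proved in Section 4.

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional, $L,D>0$ and $n\ge1$. For every $n$-call method there is a problem satisfying Assumption 3.1 with $\mu=0$, with bounded values, $0\in C$ and $\operatorname{diam}C\le D$, on which the output $x$ satisfies*

$$\operatorname{Gap}(x)\ge\frac{c\,LD^2}{\sqrt{n+1}}.$$

**Theorem 3.4** *Let $H$ be infinite-dimensional, $0<\mu<L$, $\kappa=L/\mu$ and $n\ge1$. For every $n$-call method there is a problem satisfying Assumption 3.1 with $C=U=H$, whose values are unbounded polyhedra, on which the output $x$ satisfies*

$$\operatorname{Res}(x)\ge\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^{n/2}\operatorname{Res}(0),\qquad\operatorname{Res}(0)=1.$$

**Corollary 3.1** *Let $H$ be infinite-dimensional. Consider the methods of Definition 2.2 and problems satisfying Assumption 3.1.*

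*(i) For $\mu=0$, $0\in C$ and $\operatorname{diam}C\le D$, the optimal worst-case gap after $n\ge1$ calls lies between $cLD^2/\sqrt{n+1}$ and $2LD^2/\sqrt n$.*

*(ii) For $\mu>0$, $C=H$ and $\varepsilon\in(0,1)$, the least number of calls that guarantees $\operatorname{Res}(x)\le\varepsilon\operatorname{Res}(0)$ lies between $(\kappa^2-1)\log(1/\varepsilon)$ and $\lceil2\kappa^2\log(1/\varepsilon)\rceil$.*

*Proof* Combine Theorems 3.1–3.4 with $x_0=0$, and use $\log(1+t)\le t$. □

**Remark 3.2** We compare these results with earlier work.

- Theorem 3.4 allows evaluations anywhere in $H$. It covers inertial, extragradient, anchored and linesearch schemes, including Algorithm 3.1 of [1], whenever they select values by projection. It does not contradict [1], whose hypotheses exclude such operators by Remark 2.1.
- Theorem 3.2 removes the restriction on $\kappa$ in [12]. Corollary 3.1(ii) shows that the resulting number of calls is optimal within a factor that tends to $2$ as $\kappa\to\infty$.
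- The lower bounds also apply to the lower-level accuracy of any deterministic bilevel method in this model.

## 4 Worst-case examples

Throughout this section $N=n+1$, and $e_1,\dots,e_N$ is an orthonormal system. We begin with the simpler construction.

**Example 4.1** Let $q^2=(\kappa^2-1)/(\kappa^2+1)$ with $q>0$, and let $r=\sqrt{1-q^2}$. Then $\kappa^2=(1+q^2)/r^2$. With the convention $e_{N+1}=0$, define

$$p_1=e_1,\qquad p_j=qp_{j-1}+re_j\quad(2\le j\le N),$$

$$d_1=e_1+\frac qr\,e_2,\qquad d_j=\frac{e_j+qe_{j+1}}r\quad(2\le j\le N).$$

For $x\in H$, set

$$A(x)=\{u\in H:\ \langle u,p_j\rangle\le\mu\langle d_j,x\rangle-q^{j-1},\ \ 1\le j\le N\}.\tag{4.1}$$

*Proof of Theorem 3.4* Direct calculation gives

$$\langle p_i,p_j\rangle=q^{|i-j|},\qquad\langle d_i,p_j\rangle=\begin{cases}0,&j<i,\\1,&j=i,\\2q^{j-i},&j>i.\end{cases}$$

Moreover, $\|d_i\|^2\le\kappa^2$ and $\langle d_i,d_{i+1}\rangle=q/r^2\le\kappa^2q$, while $d_i\perp d_j$ for $|i-j|\ge2$. Hence $\langle d_i,d_j\rangle\le\kappa^2\langle p_i,p_j\rangle$ for all $i,j$. For $p=\sum\alpha_jp_j$ and $d=\sum\alpha_jd_j$ with all $\alpha_j\ge0$, it follows that

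$$\langle d,p\rangle=\|p\|^2,\qquad\|d\|\le\kappa\|p\|.\tag{4.2}$$

The vectors $p_j$ are linearly independent. So $A(x)$ is nonempty, and some point of it satisfies all $N$ constraints with equality. For $p$ and $d$ as above, the supremum defining $\sigma(x,p)$ is attained at that point, and
$$\sigma(x,p)=\mu\langle d,x\rangle-\sum_j\alpha_jq^{j-1}.$$
For all other $p$, Farkas' lemma gives $\sigma(x,p)=+\infty$.

By (2.1) and (4.2), $A$ is Lipschitz with constant $\mu\kappa=L$. For $h=y-x$, either $\sigma(y,h)=+\infty$, or the supremum is attained and equals $\sigma(x,h)+\mu\|h\|^2$. In both cases the required partner exists, so $A$ is $\mu$-relaxed monotone. Also $-e_1\in A(0)$, and the first constraint then shows that $\operatorname{Res}(0)=1$.

Now let $x,a\perp e_j,\dots,e_N$, so that $\langle d_i,x\rangle=0$ for $i\ge j$. Let $u$ be the projection of $a$ onto the set defined by the first $j$ constraints in (4.1). This point is determined by $x,a,e_1,\dots,e_j$, and it belongs to $a+\operatorname{span}\{e_1,\dots,e_j\}$. For $i>j$ we obtain
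$$\langle u,p_i\rangle=q^{i-j}\langle u,p_j\rangle\le-q^{i-1}.$$
So $u$ satisfies the remaining constraints, and $u=P_{A(x)}(a)$.

By Lemma 2.2, the system can be chosen so that the output $x$ is orthogonal to $e_N$. The last constraint then gives $\|u\|\ge q^{N-1}=q^n$ for every $u\in A(x)$. □

Restricting Example 4.1 to a ball does not give a hard problem, because its unbounded values produce solutions on the boundary. The next example uses constraint normals that always point into the feasible set.

**Example 4.2** Write $H=H_1\oplus H_2$, where $H_1$ is isometric to $\ell^2$ and $H_2$ is infinite-dimensional, and take $e_1,\dots,e_N\in H_2$. Compose the projection onto the unit ball of $H_1$ with the map of Lemma 2.1, and change the sign. This gives a $K$-Lipschitz map $\nu:H_1\to H_1$ with

$$\|\nu(s)\|=1\ \text{ for all }s,\qquad\nu(s)=-s/\|s\|\ \text{ for }\|s\|\ge1.\tag{4.3}$$

Put

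$$\delta=\frac1{\sqrt N},\qquad\gamma=\frac{\delta}{600K^2},\qquad\eta(t)=\frac{((\delta-t)^+)^2}{\delta}.$$

For $x\in H$, write $s=P_{H_1}(x)$ and $\xi_j=\langle x,e_j\rangle$. Define

$$C=\Big\{s+\sum_j\xi_je_j:\ s\in H_1,\ \|s\|\le2,\ 0\le\xi_j\le\delta\Big\},$$

$$U=\{x\in H:\ \|s\|<3,\ \xi_j>-\gamma\text{ for all }j\}.$$

Then $0\in C\subset U$ and $\operatorname{diam}C=\sqrt{17}$. We identify $w=v+\sum_j\omega_je_j$, where $v\in H_1$, with the pair $(v,\omega)$. For $x\in U$, set

$$Q(x)=\{(v,\omega):\ \|v+\gamma s\|\le6\gamma,\ \omega\in[0,1]^N\},$$

$$S_j(x,\omega)=\sum_{i\le j}\eta(\xi_i)\,\omega_i,\qquad g_j(x,w)=\langle v,\nu(s)\rangle+S_j(x,\omega)+\xi_j-\gamma,$$

$$W(x)=\{w\in Q(x):\ g_j(x,w)\ge0,\ 1\le j\le N\},\qquad A(x)=-W(x).$$

The turning of $\nu$ violates monotonicity by an amount of order $K^2\gamma$. The nested sums $S_j$, together with the terms $\xi_j$, will supply a surplus of order $\delta$ that compensates for it.

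We record three estimates. For $x\in U$ and $w=(v,\omega)\in Q(x)$, we have $\|v\|\le9\gamma$, and hence

$$\langle v,\nu(s)\rangle+\xi_j-\gamma\ge-11\gamma.\tag{4.4}$$

The vector $\bar v(x)=-\gamma s+6\gamma\nu(s)$ satisfies $\langle\bar v(x),\nu(s)\rangle\ge3\gamma$. Therefore, for every $\omega\in[0,1]^N$,

$$(\bar v(x),\omega)\in Q(x),\qquad g_j\big(x,(\bar v(x),\omega)\big)\ge\gamma.\tag{4.5}$$

In particular, $A$ has nonempty bounded closed convex values.

Finally, let $y=x+h\in U$ and $k=P_{H_1}(h)$. Then

$$\tilde w:=(v-\gamma k,\omega)\in Q(y),\qquad\big|\langle v-\gamma k,\nu(s+k)\rangle-\langle v,\nu(s)\rangle\big|\le10\gamma K\|k\|.\tag{4.6}$$

**Lemma 4.1** *The operator $A$ is $37$-Lipschitz on $U$.*

*Proof* Let $w=(v,\omega)\in W(x)$ and $y=x+h\in U$. By (4.4), the inequality $g_j(x,w)\ge0$ remains true when $S_j$ is replaced by $\min\{S_j,11\gamma\}$.

The function $\sqrt{S_j(\cdot,\omega)}$ is $\delta^{-1/2}$ times the Euclidean norm of the vector $\big(\sqrt{\omega_i}\,(\delta-\xi_i)^+\big)_{i\le j}$. It is therefore $\delta^{-1/2}$-Lipschitz. Consequently $\min\{S_j(\cdot,\omega),11\gamma\}$ is Lipschitz with constant $2\sqrt{11\gamma/\delta}<1$. Together with (4.6) and $10\gamma K\le1$, this gives
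$$g_j(y,\tilde w)\ge-3\|h\|,\quad\forall j.$$

Put $t=3\|h\|/(3\|h\|+\gamma)$ and $w'=(1-t)\tilde w+t(\bar v(y),\omega)$. The functions $g_j(y,\cdot)$ are affine, so (4.5) shows that $w'\in W(y)$. Moreover,
$$\|w'-w\|\le\gamma\|h\|+12\gamma t\le37\|h\|.\qquad\square$$

**Lemma 4.2** *The operator $A$ is relaxed monotone on $U$.*

*Proof* Let $x,y\in U$, $h=y-x$ and $w=(v,\omega)\in W(x)$. We must find $w'\in W(y)$ with $\langle w-w',h\rangle\ge0$. By dividing $[x,y]$ into equal pieces and adding the resulting inequalities, we may assume that $\|h\|\le1/48$. Write
$$k=P_{H_1}(h),\quad h_j=\langle h,e_j\rangle,\quad\eta_j=\eta(\xi_j),\quad\eta_j'=\eta(\xi_j+h_j).$$

Let $w'=(v',\omega')$ minimize $\langle\cdot,h\rangle$ on the weakly compact set $W(y)$. By (4.5), Slater's condition holds. So there are multipliers $\alpha_j\ge0$ such that $\alpha_jg_j(y,w')=0$ and $w'$ minimizes
$$\mathcal L(\cdot)=\langle\cdot,h\rangle-\sum_j\alpha_jg_j(y,\cdot)$$
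on $Q(y)$. Put
$$\Lambda_i=\sum_{j\ge i}\alpha_j,\qquad\Lambda=\Lambda_1,\qquad\pi_i=h_i-\Lambda_i\eta_i'.$$

The coefficient of $\omega_i$ in $\mathcal L$ is $\pi_i$. Since $Q(y)$ is a product, $\omega_i'=0$ if $\pi_i>0$, and $\omega_i'=1$ if $\pi_i<0$. Comparing $w'$ with $(\bar v(y),\omega')$ and using (4.5) gives $\Lambda\gamma\le12\gamma\|h\|$. Hence $4\Lambda\le1$.

Comparing $w'$ with the point $\tilde w$ of (4.6) gives
$$\mathcal L(\tilde w)-\mathcal L(w')\ge\sum_i(\omega_i-\omega_i')\pi_i\ge\sum_i\omega_i\pi_i^+.$$
Here $\mathcal L(w')=\langle w',h\rangle$ and $\langle\tilde w,h\rangle=\langle w,h\rangle-\gamma\|k\|^2$. Put $\Gamma=\sum_j\alpha_jg_j(x,w)\ge0$. Expanding $g_j(y,\tilde w)$ by means of (4.6), we obtain

$$\langle w-w',h\rangle\ge I_1+I_2+I_3,\tag{4.7}$$

where
$$I_1=\gamma\|k\|^2-10\gamma K\Lambda\|k\|,\qquad I_2=\sum_j\alpha_jh_j,$$
$$I_3=\Gamma+\sum_i\omega_i\pi_i^+-\sum_i\Lambda_i\omega_i(\eta_i-\eta_i').$$

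*Estimate of $I_1$.* Completing the square gives $I_1\ge-25\gamma K^2\Lambda^2$.

*Estimate of $I_2$.* Suppose that $\alpha_j>0$. Then $g_j(y,w')=0$. Since $\|v'\|\le9\gamma$, this forces $\xi_j+h_j\le10\gamma\le\delta/2$, and so $\eta_j'\ge\delta/4$. By (4.4) at $y$, we also have
$$\eta_j'\omega_j'\le S_j(y,\omega')\le11\gamma<\delta/4.$$
Thus $\omega_j'<1$, which implies $\pi_j\ge0$ and hence $h_j\ge\Lambda_j\delta/4$. It follows that
$$I_2\ge\frac\delta4\sum_j\alpha_j\Lambda_j\ge\frac\delta8\Lambda^2.$$

*Estimate of $I_3$.* On $(-\delta,\infty)$ the function $\eta$ is nonincreasing and $4$-Lipschitz. If $h_i>0$, then $\eta_i'\le\eta_i$ and
$$\eta_i-\eta_i'\le4h_i\le4\pi_i^++4\Lambda\eta_i.$$
If $h_i\le0$, then $\eta_i-\eta_i'\le0$, so the final bound holds in this case too. By (4.4),
$$\sum_i\Lambda_i\omega_i\eta_i=\sum_j\alpha_jS_j(x,\omega)\le\Gamma+11\gamma\Lambda.$$
Consequently,
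$$I_3\ge(1-4\Lambda)\Big(\Gamma+\sum_i\omega_i\pi_i^+\Big)-44\gamma\Lambda^2\ge-44\gamma\Lambda^2.$$

Substituting the three estimates in (4.7) yields
$$\langle w-w',h\rangle\ge\Big(\frac\delta8-69K^2\gamma\Big)\Lambda^2\ge0.\qquad\square$$

*Proof of Theorem 3.3* We check the hypotheses of Lemma 2.2. Let $x,a\perp e_j,\dots,e_N$. The projection onto $C$ projects $s$ onto a ball, clips each $\xi_i$ to $[0,\delta]$, and discards the remaining component. So $P_C(x)$ is determined by $x,e_1,\dots,e_{j-1}$ and is orthogonal to $e_j,\dots,e_N$. We may therefore assume that $x\in C$.

Take $w\in W(x)$ and replace $\omega_i$ by $0$ for every $i>j$. The first $j$ constraints are unchanged. Each later constraint becomes identical to the $j$th, because $\xi_j=\dots=\xi_N=0$. Thus the new point lies in $W(x)$, and it is no farther from $-a$.

It follows that $P_{W(x)}(-a)$ lies in $H_1\oplus\operatorname{span}\{e_1,\dots,e_j\}$. In this subspace $W(x)$ is described using only $x,e_1,\dots,e_j$. Since $P_{A(x)}(a)=-P_{W(x)}(-a)$, condition (ii) of Lemma 2.2 holds.

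Choose the system as in Lemma 2.2. The output $x\in C$ then has $\xi_N=0$. Put
$$d=\nu(s)+\sum_{i=1}^N\eta(\xi_i)e_i.$$
By (4.3), $\|s+\nu(s)\|\le2$. Also $0\le\eta(t)\le\delta-t$ on $[0,\delta]$. Hence $x+d\in C$.

For every $w\in W(x)$, the constraint $g_N(x,w)\ge0$ says exactly that $\langle w,d\rangle\ge\gamma$. Therefore

$$\operatorname{Gap}(x)\ge\gamma=\frac1{600K^2\sqrt{n+1}}.$$

By Lemmas 4.1 and 4.2, this proves the theorem for $L=37$ and $D=\sqrt{17}$.

For general $L$ and $D$, put $t=D/\sqrt{17}$. Replace $C$ and $U$ by $tC$ and $tU$, and replace $A$ by $x\mapsto(Lt/37)A(x/t)$. A method for the scaled problems is also a method for the original ones, and the gap is multiplied by $LD^2/629$. So we may take $c=1/(377400K^2)$. □

**Remark 4.1** The quadratic dependence on $\kappa$ also occurs with bounded values. In Example 4.2, replace $A$ by $A+\mu I$ with $\mu=\gamma/10$. This operator is $38$-Lipschitz and $\mu$-relaxed monotone, so $\kappa=O(\sqrt n)$. A call to it can be simulated by one call to $A$ and one projection onto $C$.

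Since $\gamma\nu(0)\in W(0)$, we have $\operatorname{Gap}(0)\le2\gamma$. At the output, $\|x\|\|d\|\le\sqrt{10}$, so $\operatorname{Gap}(x)\ge\gamma-\mu\sqrt{10}>\gamma/2$. Thus even reducing the gap by a factor of four requires $\Omega(\kappa^2)$ calls.

## 5 Conclusions

For deterministic methods in the model of Definition 2.2, we have determined the order of complexity of Lipschitz relaxed monotone MVIPs in infinite-dimensional Hilbert spaces. Passing from single-valued to multivalued operators changes the attainable rate from $1/n$ to $1/\sqrt n$, and the leading dependence on the condition number from $\kappa$ to $\kappa^2$. A shifted form of the nearest-point step (1.2) attains both bounds. For bounded feasible sets and bounded values, it also yields strong convergence without a linesearch or any knowledge of the constants.

Several questions remain open. Our lower bounds do not cover randomized methods. Theorem 3.3 does not cover methods that know $C$ explicitly or evaluate $A$ outside $C$. Finally, the solution set need not be convex in this class, and our algorithms do not select a solution according to an upper-level criterion.

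## References

1. Wang, Z.B., Lei, Z.Y., Long, X., Jiang, Y.: An novel adaptive inertial algorithm for solving bilevel variational inequalities with pseudomonotone multivalued operators. Preprint
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
3. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
4. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)
5. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. ICML (2021)
6. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: Proc. ICML (2024)
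7. Nesterov, Yu., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
8. Anh, P.N., Thang, T.V., Thach, H.T.C.: Halpern projection methods for solving pseudomonotone multivalued variational inequalities in Hilbert spaces. Numer. Algor. **87**, 335–363 (2021)
9. Nadler, S.B.: Multi-valued contraction mappings. Pacific J. Math. **30**, 475–488 (1969)
10. Aussel, D., García, Y., Hadjisavvas, N.: Single-directional property of multivalued maps and variational systems. SIAM J. Optim. **20**, 1274–1285 (2009)
11. Donchev, T., Farkhi, E.: Stability and Euler approximation of one-sided Lipschitz differential inclusions. SIAM J. Control Optim. **36**, 780–796 (1998)
12. Beyn, W.-J., Rieger, J.: A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions. arXiv:1308.3639 (2013)
13. Rieger, J., Weth, T.: On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces. arXiv:1501.00380 (2015)
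14. Nowak, B.: On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary. Bull. Acad. Polon. Sci. Sér. Sci. Math. **27**, 861–864 (1979)
15. Benyamini, Y., Sternfeld, Y.: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. **88**, 439–445 (1983)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Nesterov, Yu., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**, 917–940 (2015)
18. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
19. Alcala, J.K., Chow, Y.T., Sunkula, M.: Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359 (2023)
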